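# On the Slow Settling and Unpredictability of an Opinion–Action Coevolution Model with Uniform Initial Opinions and Small Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper examines how far the convergence theorem of Song et al. for the bounded-confidence opinion–action model can be strengthened for typical initial states. The $n$ initial opinions are independent and uniform, and the initial actions equal them. Let $\epsilon>0$ be the confidence threshold and $\phi>0$ the decision weight. If $\phi\le 1/2$ and $\epsilon\le\phi/200$, the opinions need $\Omega(\sqrt n)$ steps to settle, with probability arbitrarily close to one. If also $\phi\le1/10$, then for every $C$ the structure of the interaction digraph changes after time $C\sqrt n$ with probability bounded away from zero. We then characterize the long-run opinion profiles, up to an error that vanishes with $\phi$ and $\epsilon/\phi$. With probability tending to one, the opinions in a central band are only rearranged monotonically, without crossing the center. Conversely, every such rearrangement is reached and kept forever with probability bounded away from zero as $n\to\infty$. In this regime, the long-run state therefore obeys no law of large numbers.

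## I. Introduction

In the Hegselmann–Krause (HK) model [3], each agent repeatedly averages the opinions that are close to its own. Large populations with random initial opinions are usually studied through a deterministic continuum approximation [4], [5]. Garnier et al. [6] analyzed how fluctuations around a uniform density grow into clusters in a continuous-time variant. Specially constructed initial states give a quadratic lower bound on the HK convergence time [7]. With heterogeneous thresholds, such constructions also yield non-convergence [8] and digraphs that never freeze [9].

Song, Cvetkovic and Su [2] introduced a variant in which agents observe only actions, and each action is a compromise between a private opinion and the social norm. Song et al. [1] proved the only convergence theorem for this model that we know of. If the structure of the interaction digraph stabilizes at a finite time, then either consensus is reached or the followers approach the convex hull of a set of stationary leaders. The theorem gives no bound on that time and does not locate the followers inside the hull. In the ten-agent simulations of [1], which use uniform initial opinions, the structure stabilizes within five steps. One may therefore hope that typical initial states admit a time bound independent of $n$ and a deterministic description of the outcome.

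We show that both hopes fail for small parameters, under the same sampling rule. First, for $\phi\le1/2$ and $\epsilon\le\phi/200$, the opinions typically need at least of order $\sqrt n$ steps to settle (Theorem 1). Second, if also $\phi\le1/10$, the stabilization time of [1] exceeds any fixed multiple of $\sqrt n$ with non-vanishing probability (Theorem 2). Third, we determine all long-run profiles of non-vanishing probability, up to an error that tends to zero with $\phi$ and $\epsilon/\phi$ (Theorem 3).

The mechanism depends on the gap between opinions and actions. The leaders never move, and their actions form an almost flat density among the opinions of the followers. A follower then performs the mean-shift iteration [10], [11] on this density, so it is driven by sampling noise of size $n^{-1/2}$. We treat the noise as a control input, in the spirit of support theorems for diffusions [12]. A fixed drift cannot produce every monotone profile, because no agent can pass a point where another one stops. We overcome this by using the social norm to push agents over small barriers, much as in a ratchet [13].

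Section II collects the probabilistic tools, and Section III states the model and the questions. Section IV proves the results. Section V draws a consequence for the social norm, and Section VI concludes.

## II. Preliminaries

*Notations:* We write $\psi=1-\phi$, and $\|\cdot\|$ for the supremum norm. The *mass* of a set of agents is its cardinality divided by $n$. A term $o(1)$ tends to zero as $n\to\infty$ with all parameters fixed, uniformly over agents and times.

### A. Empirical Distributions

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-\frac12,\frac12]$, with empirical distribution function $F_n$. By Donsker's theorem and the Skorokhod representation [14], the samples for all $n$ can be placed on one probability space so that, almost surely,

$$F_n(z)=z+\tfrac12+n^{-1/2}\big(\alpha(z)+o(1)\big)\tag{1}$$

uniformly in $z\in[-\frac12,\frac12]$, where $\alpha$ is a Brownian bridge. The support of $\alpha$ consists of all continuous functions vanishing at $\pm\frac12$.

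All events below are invariant under relabeling of the agents, so we may use this coupling. We fix an outcome outside a null set and take $n$ large. If a property holds for all large $n$ on an event $E$, Fatou's lemma shows that its probability has limit inferior at least $\mathbb P(E)$.

### B. Window Averages

For $r>0$ and continuous $\beta$, put

$$Q_r\beta(z)=\frac{\beta(z+r)+\beta(z-r)}2-\frac1{2r}\int_{z-r}^{z+r}\beta .$$

Suppose that an empirical distribution function $G$ satisfies (1) on an interval, with $\beta$ in place of $\alpha$. A window $[z-r,z+r]$ in the interior of this interval has mass $2r+o(1)$. Integration by parts gives

$$\begin{aligned}\int_{[z-r,z+r]}(v-z)\,dG(v)&=rG(z+r)+rG((z-r)^-)-\int_{z-r}^{z+r}G\\&=n^{-1/2}\big(2r\,Q_r\beta(z)+o(1)\big).\end{aligned}\tag{2}$$

## III. Problem Statement

### A. Model Description

We translate the opinion interval to $[-\frac12,\frac12]$. The model of [1], [2] is

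$$\mathcal N_i(t)=\{j\ne i:|x_i(t)-y_j(t)|\le\epsilon\},\qquad x_i(t+1)=\frac{x_i(t)+\sum_{j\in\mathcal N_i(t)}y_j(t)}{1+|\mathcal N_i(t)|},$$

$$y_i(t+1)=\phi\,x_i(t+1)+\psi\,y_{\rm avg}(t),$$

where the *norm* $y_{\rm avg}$ is the mean action. As in the simulations of [1], we take $x_i(0)=y_i(0)=\xi_i$. Throughout, $0<\phi\le\frac12$ and $0<\epsilon\le\phi/200$.

Let $\bar x(t)$ be the mean opinion. Put $\zeta_i=x_i(1)$, $m(t)=y_{\rm avg}(t-1)$ and $M(t)=\psi m(t)$. For $t\ge1$,

$$y_i(t)=\phi x_i(t)+M(t),\qquad m(t+1)=\psi m(t)+\phi\bar x(t).\tag{3}$$

Hence $m(t)$ is a convex combination of $\bar x(0),\dots,\bar x(t-1)$. The increments $\Delta(t)=m(t+1)-m(t)$ satisfy

$$\Delta(1)=\phi\big(\bar x(1)-\bar x(0)\big),\qquad\Delta(t+1)=\psi\Delta(t)+\phi\big(\bar x(t+1)-\bar x(t)\big).\tag{4}$$

An opinion moves by at most $\epsilon$ in one step, so $|\Delta(t)|\le\epsilon$.

### B. Times and Profiles

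Let $\Theta(t)$ be the set of *isolated* agents, those with $\mathcal N_i(t)=\emptyset$. By [1, Theorem 2], each isolated opinion is a strongly connected component of the interaction digraph, and all other nodes form one further component. The hypothesis of [1, Theorem 3] is therefore that the *stabilization time*

$$T_n=\inf\{T\ge1:\Theta(t)=\Theta(T)\text{ for all }t\ge T\}$$

is finite. We also consider the *settling time*

$$S_n(\delta)=\inf\{T\ge1:|x_i(t)-x_i(T)|\le\delta\text{ for all }i\text{ and all }t\ge T\}.$$

Either time may be infinite.

To describe profiles, set $X_i(t)=2x_i(t)/\phi$. Let $\mathcal H$ be the set of nondecreasing maps $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(X)=X$ for $|X|\ge1$. Define

$$\mathrm d_t(h)=\frac{2}{\phi n}\sum_{i=1}^n\big|X_i(t)-h(X_i(0))\big|.$$

The *weight* of a set of agents is $2/\phi$ times its mass. The agents with $X_i(0)$ in a given subinterval of $[-1/\phi,1/\phi]$ thus have weight equal to its length, up to $o(1)$. Accordingly, $\mathrm d_t(h)$ is an empirical $L^1$ distance between the current profile and $h$.

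## IV. Convergence Analysis

We first derive the slow dynamics of the followers (Lemmas 1–4). We then prove the time bounds and characterize the profiles.

### A. Properties of the Dynamics

The first lemma extends a classical property of the HK model [4].

**Lemma 1.** *If $x_i(t)\le x_j(t)$, then $x_i(t+1)\le x_j(t+1)$.*

*Proof.* At every time, $0\le y_j-y_i\le x_j-x_i$. For $r\in[0,1]$, consider an observer with opinion $x(r)=x_i+r(x_j-x_i)$. It faces the actions $y_k$, $k\ne i,j$, and one more action $y_j-r(y_j-y_i)$. Its updated opinion equals $x_i(t+1)$ at $r=0$ and $x_j(t+1)$ at $r=1$.

While the set of visible actions is constant, the update is nondecreasing in $r$. Every action moves downward relative to $x(r)$. Hence an action can appear only at $x(r)+\epsilon$ and disappear only at $x(r)-\epsilon$. Neither event lowers the average. ∎

Let $f(z)$ be the midpoint of $[z-\epsilon,z+\epsilon]\cap[-\frac12,\frac12]$. Put $u_0=\phi(\frac12-2\epsilon)-\epsilon$ and $J=[-u_0,u_0]$, and define

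$$D_n(u)=\frac{\sum_j(\phi\zeta_j-u)\,\mathbf 1\{|\phi\zeta_j-u|\le\epsilon\}}{1+\sum_j\mathbf 1\{|\phi\zeta_j-u|\le\epsilon\}}.$$

**Lemma 2.** *The following statements hold.*

*(a) $\zeta_i=f(\xi_i)+o(1)$. The limiting distribution of the $\zeta_i$ is thus symmetric, with density $1$ on $|z|<\frac12-\epsilon$, and $A:=\max_i\zeta_i\to(1-\epsilon)/2$.*

*(b) $\sqrt n\,D_n$ converges uniformly on $J$ to a continuous Gaussian process $b$.*

*(c) For every continuous $g$ on $J$ and every $\eta>0$, we have $\mathbb P(\|b-g\|<\eta)>0$. Almost surely, $b$ vanishes identically on no interval.*

*Proof.* The first update is an HK step, so (a) follows from (1).

By (2), $\zeta_i=\xi_i+n^{-1/2}(Q_\epsilon\alpha(\xi_i)+o(1))$ for $|\xi_i|\le\frac12-\frac54\epsilon$. For $|z|\le\frac12-\frac32\epsilon$, the fraction of agents with $\zeta_i\le z$ therefore lies between the two values $F_n\big(z-n^{-1/2}(Q_\epsilon\alpha(z)\pm o(1))\big)$. So their distribution function satisfies (1) on this interval, with $(I-Q_\epsilon)\alpha$ in place of $\alpha$. Applying (2) with $r=\epsilon/\phi$ proves (b), with

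$$b(u)=\phi\,\big[Q_{\epsilon/\phi}(I-Q_\epsilon)\alpha\big](u/\phi).$$

The operator $Q_r$ annihilates affine functions and lowers the degree of every other polynomial by exactly two. Indeed, the leading term of $Q_rz^{k+2}$ is $\frac23r^2\binom{k+2}2z^k$. The operator $Q_{\epsilon/\phi}(I-Q_\epsilon)$ has the same two properties. It therefore maps the polynomials vanishing at $\pm\frac12$ onto all polynomials. It is also bounded in the supremum norm, so Weierstrass' theorem and the support of $\alpha$ give the first claim in (c). In particular, each $b(u)$ is a nondegenerate Gaussian variable, so almost surely $b(u)\ne0$ for all rational $u\in J$. ∎

Given $\mu>0$, put $\ell=\phi/2+\epsilon+\mu$. We call $(\mu,p,q)$ *admissible* if

$$\ell<\tfrac12-\epsilon,\qquad \phi\ell+\epsilon+\mu<p<q\le u_0-\mu .$$

Agents with $|\zeta_j|>\ell$ are called *frozen*. By symmetry, they contribute $o(1)$ to $\bar x(1)$.

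**Lemma 3.** *Let $(\mu,p,q)$ be admissible, and suppose that $|M(s)|\le\mu$ for $1\le s\le t$. Then the frozen agents are isolated at times $1,\dots,t$, and all other agents satisfy $|x_j(s)|\le\ell$ for $1\le s\le t+1$. Moreover, if $p\le|x_i(t)|\le q$, then $x_i(t)-M(t)\in J$ and*

$$x_i(t+1)=x_i(t)+D_n\big(x_i(t)-M(t)\big).\tag{5}$$

*Proof.* By (3), all actions at times $1,\dots,t$ have absolute value at most $\ell-\epsilon$. This gives the first two claims.

Let $u=x_i(t)-M(t)$, so that $\phi\ell+\epsilon<|u|\le u_0$. If $j$ is not frozen, which includes $j=i$, then both $\phi x_j(t)$ and $\phi\zeta_j$ are farther than $\epsilon$ from $u$. If $j$ is frozen, then $x_j(t)=\zeta_j$. Now (5) follows from (3). ∎

**Lemma 4.** *Let $(\mu,p,q)$ be admissible with $\psi\big(2p^2+(\ell-q)^2\big)<\mu$. There are deterministic constants $\rho\in(0,\frac{q-p}4)$ and $\mu'<\mu$ such that, for large $n$ and $1\le t\le\rho\sqrt n/\|b\|$,*

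$$|M(t)|\le\mu',\qquad\psi|\bar x(t)|\le\mu',$$

*and $|x_i(t)-\zeta_i|\le2\|b\|t/\sqrt n$ whenever $p+2\rho\le|\zeta_i|\le q-2\rho$.*

*Proof.* We use induction on $t$. Suppose that $|M(s)|\le\mu$ for $s<t$. Equation (5) and Lemma 2(b) give the last claim, so the agents named there have moved by at most $2\rho$.

By Lemma 1, the agents with $|\zeta_i|<p+2\rho$ satisfy $|x_i(t)|\le p+4\rho+o(1)$. Likewise, those with $q-2\rho<\pm\zeta_i\le\ell$ satisfy $q-4\rho-o(1)\le\pm x_i(t)\le\ell$. Summing over the groups and using Lemma 2(a), we obtain

$$|\bar x(t)|\le2p^2+(\ell-q)^2+O(\rho)+o(1).$$

For small $\rho$, this gives $\psi|\bar x(t)|\le\mu'<\mu$. The bound on $M$ follows from (3) and $\bar x(0)=o(1)$. ∎

### B. Lower Bounds on the Settling and Stabilization Times

**Theorem 1.** *Let $0<\phi\le\frac12$ and $0<\epsilon\le\phi/200$. For every $\eta>0$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\mathbb P\big(S_n(c)>c\sqrt n\big)\ge1-\eta .$$

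*Proof.* Take $(\mu,p,q)=(0.08\phi,\,0.38\phi,\,0.41\phi)$. Then $\ell\le0.585\phi$, and the triple is admissible. Lemma 4 applies because

$$\psi\big(2p^2+(\ell-q)^2\big)\le0.3195\,\psi\phi^2<0.08\phi .$$

Suppose that the theorem fails. Then there are $\eta>0$ and $n_k\uparrow\infty$ with $\mathbb P(S_{n_k}(1/k)\le\sqrt{n_k}/k)>\eta$. With probability at least $\eta$, infinitely many of these events occur. Fix such an outcome. Along a subsequence, we have times $t_n=o(\sqrt n)$ and numbers $\delta_n\to0$ with

$$|x_i(t)-x_i(t_n)|\le\delta_n\quad\text{for all }i\text{ and all }t\ge t_n.\tag{6}$$

By Lemma 4 and (6), $\psi|\bar x(t)|\le\mu'+\delta_n<\mu$ for all $t$. Hence $|M(t)|\le\mu$ for all $t$. Pass to a further subsequence on which $\psi\bar x(t_n)\to M_*$. By (3) and (6),

$$\limsup_{t\to\infty}|M(t)-M_*|=o(1).$$

By Lemma 2(c), there is $x_*\in(p+2\rho,q-2\rho)$ with $b(x_*-M_*)\ne0$. Choose agents $i=i(n)$ with $\zeta_i\to x_*$. Lemma 4 and (6) give $x_i(t)=x_*+o(1)$ for all $t\ge t_n$. By (5), for a fixed large $n$, all sufficiently late increments of $x_i$ have the same sign and size at least $|b(x_*-M_*)|/(2\sqrt n)$. This contradicts (6). ∎

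The next theorem concerns the stabilization time itself.

**Theorem 2.** *Let $0<\phi\le\frac1{10}$, $0<\epsilon\le\phi/200$ and $C>0$. With probability bounded away from zero as $n\to\infty$, at least $\phi^2n/25$ agents are isolated at all times $1\le t\le C\sqrt n$ and acquire a neighbor later. In particular,*

$$\liminf_{n\to\infty}\mathbb P\big(T_n>C\sqrt n\big)>0 .$$

*Proof.* Put $\mu_1=\phi^2/20$, $\mu_2=\phi^2/10$, $p=0.07\phi$ and $q=0.48\phi$. Both triples $(\mu_k,p,q)$ are admissible, with $0.5\phi\le\ell\le0.515\phi$. Also $2p^2+(\ell-q)^2<0.012\phi^2<\mu_1$.

Let $\rho$ be given by Lemma 4 for $\mu_1$, and let $v=\rho/(2C)$. We work on the event $\|b-v\|<v/2$, which has positive probability. On it, Lemma 4 gives $|M(t)|\le\mu_1$ for $t\le C\sqrt n$.

Suppose that $|M(t)|\le\mu_2$ for all $t$, and let $\ell$ correspond to $\mu_2$. By (5), every agent with $p\le|x_i|\le q$ moves upward by at least $v/(4\sqrt n)$. No step exceeds $\epsilon$. So for all sufficiently large $t$:

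- agents with $p\le\zeta_i\le\ell$ satisfy $x_i(t)\ge q-\epsilon$;
- agents with $-q\le\zeta_i<p$ satisfy $x_i(t)\ge-p-\epsilon$;
- agents with $-\ell\le\zeta_i<-q$ satisfy $x_i(t)\ge-\ell$.

Consequently,

$$\liminf_{t\to\infty}\bar x(t)\ge(\ell-p)(q-\epsilon)-(q+p)(p+\epsilon)-(\ell-q)\ell-o(1)>0.14\phi^2 .$$

Then $\liminf_tM(t)>0.126\phi^2>\mu_2$, a contradiction.

There is thus a first time $t^*>C\sqrt n$ with $|M(t^*)|>\mu_2$. Assume $M(t^*)>\mu_2$, the other case being symmetric. Consider an agent $j$ with

$$\phi/2+\epsilon+\mu_1<\zeta_j\le\phi A+\epsilon+\mu_2 .$$

By Lemma 3, it is isolated up to time $C\sqrt n$. Until $t^*$, an agent with opinion $A$ has action $\phi A+M(t)$. This action starts below $\zeta_j-\epsilon$, ends above that value, and changes by at most $\epsilon$ per step. So $j$ cannot remain isolated through time $t^*$. The mass of such agents tends to $\mu_2-\mu_1-\phi\epsilon/2>\phi^2/25$. ∎

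### C. Characterization of the Long-Run Profiles

In this subsection, $\phi\le\theta$ and $\epsilon\le\theta\phi$, where $\theta\le10^{-3}$. Put $\lambda=\phi^2+\epsilon$, so that $\lambda\le2\theta\phi$. We use the admissible triple

$$(\mu,p,q)=(\phi^2,\;2\lambda,\;\phi/2-2\lambda),\qquad\ell=\phi/2+\lambda .$$

As long as $|M|\le\phi^2$, Lemma 3 gives $|\bar x|\le2\ell^2+o(1)<\phi^2$. By (3) and induction,

$$|M(t)|\le\phi^2\quad\text{for all }t\ge1.\tag{7}$$

Thus Lemma 3 applies at all times. Call agent $i$ a *bulk agent* if $3\lambda\le|\zeta_i|\le\phi/2-3\lambda$. The next lemma shows that such agents essentially never cross the center.

**Lemma 5.** *For large $n$, every bulk agent satisfies $\operatorname{sign}(\zeta_i)\,x_i(t)\ge-\phi^2$ for all $t\ge1$.*

*Proof.* We describe the positive side. The negative side is its mirror image, and the final induction covers both sides together.

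*Step 1: a gap below the leaders.* For $t\ge2$, let $L(t)=\phi A+\epsilon+\max_{1\le s<t}M(s)$. We claim that

$$\zeta_j>L(t)\Rightarrow x_j(t)=\zeta_j,\qquad\zeta_j\le L(t)\Rightarrow x_j(t)\le L(t)-\epsilon/2.\tag{8}$$

Consider the step from $t\ge1$ to $t+1$. The largest action is $Y=\phi A+M(t)\le L(t+1)-\epsilon$. It belongs to a frozen agent. Agents with $\zeta_j>L(t+1)$ are isolated, and an agent with a neighbor moves to at most $Y+\epsilon/2$.

It remains to treat an isolated agent with $\zeta_j\le L(t+1)$. If $t\ge2$ and $\zeta_j\le L(t)$, the induction hypothesis applies. Otherwise $x_j(t)=\zeta_j\le L(t+1)=Y+\epsilon$, and isolation forces $x_j(t)<Y-\epsilon$. This proves (8).

*Step 2: a corridor.* Put

$$\chi=\phi\epsilon/4,\qquad u^-(t)=\phi L(t)+\epsilon-\chi,\qquad u^+=\phi/2-\epsilon+\chi .$$

Suppose that $u=x_i(t)-M(t)\in[u^-(t),u^+]$ for a bulk agent $i$. By (8), all its neighbors have $\zeta_j>L(t)$. Hence $x_i(t+1)-M(t)=\Phi_t(u)$, where $\Phi_t(u)$ is the average of $u$ and of those $\phi\zeta_j$ with $\zeta_j>L(t)$ that lie within $\epsilon$ of $u$.

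The map $\Phi_t$ is nondecreasing, as in Lemma 1. By Lemma 2(a),

$$\begin{aligned}\Phi_t(u^-)&=u^-+\chi/2+o(1),\\ \Phi_t(u)&=u+o(1)\quad\text{for }u^-+\chi\le u\le u_0,\\ \Phi_t(u^+)&\le u^+-\chi/2+o(1).\end{aligned}$$

For the last line, note that the window contains every $\phi\zeta_j$ above $u^+-\epsilon$. Since $f(z)\le z$ for $z\ge0$, their limiting mean is at most the midpoint of $[u^+-\epsilon,\phi/2]$.

By monotonicity, $\Phi_t$ maps the corridor $[u^-,u^+]$ into itself with a margin of $\chi/2-o(1)$ at each end. It moves no point of the corridor by more than $u^+-u_0+o(1)\le3\phi\epsilon$.

*Step 3: invariance.* By (5), bulk agents move by $o(1)$ between times $1$ and $2$. They therefore lie in their corridors at time $2$. Suppose that they do so at times $2,\dots,t$. Agents that are neither frozen nor bulk have mass $14\lambda+o(1)$. So, for $1\le s\le t$,

$$|\bar x(s+1)-\bar x(s)|\le\phi\cdot3\phi\epsilon+15\lambda\epsilon\le\chi/5 .$$

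Since $\Delta(1)=o(1)$, equation (4) gives $|\Delta(s)|\le\chi/5$ for $s\le t$. Thus $M$ and $u^-$ each change by at most $\chi/5$ between times $t$ and $t+1$. The margin exceeds $2\chi/5$, so the bulk agents remain in their corridors.

Finally, $u^->0$ and (7) give the claim. ∎

**Proposition 1.** *There is an absolute constant $C_0$ such that, almost surely, $\sup_{t\ge1}\inf_{h\in\mathcal H}\mathrm d_t(h)\le C_0\theta$ for large $n$.*

*Proof.* Fix $t$. For each bulk agent, let $h(X_i(0))$ be $X_i(t)$ clipped to $[0,1]$ or to $[-1,0]$, according to the sign of $\zeta_i$. By Lemma 1, this assignment extends to a member of $\mathcal H$. By Lemmas 3 and 5, clipping changes each value by at most $4\theta$.

The other non-frozen agents have weight $O(\theta)$ and error at most $3$. The frozen agents contribute at most

$$\frac4{\phi^2n}\sum_i|\zeta_i-\xi_i|=2(\epsilon/\phi)^2+o(1).\qquad∎$$

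The converse is the main construction. We choose a drift with many shallow barriers, at which the agents wait. Two small groups of agents, the *motors*, move in short bursts and shift the norm. Each burst carries the agents waiting to move in one direction over exactly one barrier.

**Proposition 2.** *For every $\delta>0$, there are $\theta,C>0$ such that, if $0<\phi\le\theta$ and $0<\epsilon\le\theta\phi$, then for every $h\in\mathcal H$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\sup_{t\ge C\sqrt n}\mathrm d_t(h)\le\delta\Big)>0 .$$

*Proof.* It suffices to obtain the bound $O(\delta)$, with an absolute constant, for $\delta\le\frac1{10}$. The set $\mathcal H$ is totally bounded in $L^1[-1,1]$, and $|\mathrm d_t(h)-\mathrm d_t(h')|\le\|h-h'\|_{L^1}+o(1)$. We may therefore treat a single $h$ from a dense subset, and let $\theta$ and $C$ depend on it.

We take $h$ continuous and strictly increasing, equal to the identity on $|X|\ge1-\sigma$ for some $0<\sigma\le\delta$, and with finitely many fixed points in $|X|<1-\sigma$. These fixed points, which include $0$, cut $(-1+\sigma,1-\sigma)$ into finitely many *components*. We describe the construction on a component where $h(X)>X$. On the others it is mirrored, with the two motors interchanged.

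The constants below are chosen in the order $K,w,\nu,N,\omega,\Lambda$. Then $\theta$ is taken small, and finally $n$ large.

*Step 1: rescaled dynamics.* Put

$$\kappa=\psi\phi/2,\qquad\tau=n^{-1/2},\qquad Z=4m/\phi^2,\qquad U_i=X_i-\kappa Z .$$

By (7), $|Z|\le5$. Non-frozen agents satisfy $|X_i|\le1+4\theta$ and move by at most $2\theta$ per step.

Let $g$ be the continuous function constructed in Steps 3 and 4. By Lemma 2(c), the event

$$\big|2b(u)/\phi-g(2u/\phi)\big|<\kappa/2\quad\text{for all }u\in J$$

has positive probability. We work on this event. By (5), whenever $8\theta\le|X_i(t)|\le1-8\theta$,

$$X_i(t+1)=X_i(t)+\tau\big(g(U_i(t))+e_i(t)\big),\qquad|e_i(t)|\le\kappa.\tag{9}$$

From now on we use the slow time $s=(t-1)\tau$. Rounding times to this grid causes errors $O(\tau)$, which the slack in the inequalities absorbs.

*Step 2: stations.* Pick $a_0$ in the component. Divide $[a_0,h(a_0)]$ into $K$ equal parts by $a_0<\dots<a_K$, and extend by $a_{k+K}=h(a_k)$ for all $k\in\mathbb Z$. These *stations* increase and tend to the ends of the component as $k\to\pm\infty$.

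Choose $K$, the same for all components, so that consecutive stations are at most $\delta$ apart. This is possible because the two tails are short, and the rest is covered by finitely many uniformly continuous iterates of $h$. Then

$$|a_{k+K}-h(X)|\le\delta\quad\text{for }X\in[a_{k-1},a_k].\tag{10}$$

Put $c=\sigma/(K+1)$, $w=c^2/10$ and $\nu=w/8$. Choose $N$ so that the intervals $[a_{-N},a_N]$ of all components cover $(-1+\sigma,1-\sigma)$ up to length $\nu/100$. Let $a_*$ be the least distance between consecutive stations with $|k|\le N+K+3$, over all components. Put $\omega=\min\{w/24,\ \delta a_*/10\}$.

*Step 3: motors.* For $\Pi,\Lambda>0$, define

$$\gamma(r)=1-\sigma+c\sum_{k=0}^K\frac1{1+e^{-\Lambda(r-k\Pi)}} .$$

This is an increasing bijection from $\mathbb R$ onto $(1-\sigma,1)$, with $|\gamma''|\le\Lambda\gamma'$. The field $\gamma'\circ\gamma^{-1}$ is therefore positive and Lipschitz, and it tends to zero at both ends. Its flow takes $\gamma(r)$ to $\gamma(r+s)$ in time $s$. The total displacement of the interval is

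$$\Gamma(s)=\int\big(\gamma(r+s)-\gamma(r)\big)\,d\gamma(r)=(d\gamma\otimes d\gamma)\{(r,r'):0<r'-r\le s\}.$$

The function $\Gamma$ is nondecreasing, Lipschitz and at most $\sigma^2/2$.

As $\Lambda\to\infty$, the measure $d\gamma$ converges to $K+1$ atoms of size $c$ at $0,\Pi,\dots,K\Pi$. Hence $\Gamma$ converges to a step function, uniformly outside any neighborhood of these points. This step function has a jump $(K+1)c^2/2$ at $0$, and a jump $(K+1-j)c^2\ge c^2$ at $j\Pi$ for $j=1,\dots,K$.

On $(1-\sigma,1)$, let $g$ be this field with $\Pi=1$. On $(-1,-1+\sigma)$, let $g$ be the mirror image of the field with $\Pi=K+1$, so that it points to the left. Denote the two functions $\Gamma$ by $\Gamma^+$ and $\Gamma^-$.

We call the time intervals of radius $\omega$ around $1,\dots,K$ *upward strokes*. Those around $K+1,2(K+1),\dots,K(K+1)$ are *downward strokes*. Fix $\Lambda$ so that, for $s\ge\omega$, each of $\Gamma^+$ and $\Gamma^-$ is within $\nu$ of its step function outside its own strokes.

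*Motor agents* are those with $1-\sigma+\nu/100\le|X_i(1)|\le1-\nu/100$. As $\theta\to0$, they follow the flow of $g$ with an error tending to zero uniformly over all times. On a bounded slow-time interval, this follows from (9), the bound $|U_i-X_i|\le5\kappa$ and Gronwall's inequality.

For later times, fix a small $\eta>0$. After a bounded slow time, all right motor agents lie above $1-\eta$. For small $\theta$, their increments are positive on $[1-2\eta,1-\eta]$, and no step exceeds $2\theta<\eta$. They therefore stay in $[1-2\eta,1+4\theta]$ forever. The left motor is symmetric.

*Step 4: barriers.* Set $g=1$ on $[a_{-N-2},a_{N+K+1}]$, except near the stations $a_k$ with $-N\le k\le N+K$. At these stations, set

$$g=-6\kappa\quad\text{on }[a_k,a_k+w\kappa],$$

and interpolate linearly on the two adjacent intervals of length $w\kappa$. Set $g=-1$ on $[a_{N+K+2},a_{N+K+3}]$. Extend $g$ continuously, with $|g|\le1$ outside the two motor intervals.

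*Carried agents* are those with $X_i(1)\in[a_{-N},a_N]$ in some component. By (9), for small $\theta$ they cannot cross $[a_{-N-2},a_{-N-1}]$ downward or $[a_{N+K+2},a_{N+K+3}]$ upward. So they obey (9) forever, with speed at most $2$.

*Step 5: the norm.* We have

$$\frac{4\bar x(t)}{\phi^2}=\frac2{\phi n}\sum_i\big(X_i(t)-X_i(1)\big)+o(1).$$

Frozen agents contribute nothing to the sum. Carried agents have weight at most $2+o(1)$, so they contribute a $5$-Lipschitz function $B(s)$ with $B(0)=0$. For small $\theta$, motor agents contribute $\Gamma^+(s)-\Gamma^-(s)$ up to an error $\nu/10$. The remaining agents have weight at most $\nu/20+8\theta+o(1)$ and displacement at most $3$.

Thus $4\bar x/\phi^2$ is within $\nu/2$ of the Lipschitz function $\Gamma^+-\Gamma^-+B$. The averaging in (3) adds an error $O(\tau/\phi)+o(1)$, so

$$|Z-(\Gamma^+-\Gamma^-+B)|\le\nu\quad\text{at all times.}$$

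For $\omega\le s<s'$, it follows that

$$Z(s')-Z(s)\ge-5(s'-s)-w/2\quad\text{if }(s,s')\text{ meets no downward stroke},\tag{11}$$

$$Z(s')-Z(s)\le5(s'-s)+w/2\quad\text{if }(s,s')\text{ meets no upward stroke}.\tag{12}$$

Across a downward stroke, $Z$ decreases by at least $c^2-10\omega-6\nu$.

*Step 6: one station per stroke.* Fix a carried agent and drop its index. By (9), with the sum taken over the steps from $s$ to $s'$,

$$U(s')-U(s)=\tau\sum\big(g(U)+e\big)-\kappa\big(Z(s')-Z(s)\big).\tag{13}$$

During a stroke, or during $[0,\omega]$, the value of $U$ changes by at most $4\omega+10\kappa<a_*/2$. We prove three further facts for $-N<k\le N+K$ and times $s\ge\omega$.

*(Holding.) If $U\le a_k$ at some time, then $U<a_k+w\kappa$ until the next downward stroke begins.*

Otherwise, let $s'$ be the first later time with $U\ge a_k+w\kappa$, and let $s$ be the last time before it with $U\le a_k$. Strictly between them, $g(U)+e\le-5\kappa$. Then (11) and (13) give $U(s')-U(s)\le w\kappa/2+O(\tau)$, a contradiction.

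*(Advancing.) If $U\ge a_{k-1}+3w\kappa$ at the start of a stroke-free interval, then $U\ge a_k-2w\kappa$ from $\frac14$ time unit later until the end of that interval.*

While $U$ remains in $[a_{k-1}+2w\kappa,\,a_k-w\kappa]$, where $g=1$, equations (12) and (13) give

$$U(s')-U(s)\ge(1-6\kappa)(s'-s)-w\kappa/2 .$$

So $U$ cannot leave this range downward. The range has length at most $\frac1{10}$, so $U$ exceeds $a_k-w\kappa$ within $\frac14$ time unit. Applying the same estimate from the last time at which $U>a_k-w\kappa$ excludes a later fall below $a_k-2w\kappa$.

*(Releasing.) If $k<N+K$ and $a_k-2w\kappa\le U\le a_k+w\kappa$ at the start of a downward stroke, then $a_k+3w\kappa\le U\le a_{k+1}$ at its end.*

The upper bound follows from the bound $a_*/2$ above. During the stroke, $g(U)+e\ge-7\kappa$. So by (13), $U$ increases by at least $\kappa(c^2-24\omega-6\nu)\ge8w\kappa$, which gives the lower bound.

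Now suppose that the agent starts in $[a_{k-1}+5\omega,\,a_k-5\omega]$, where $-N<k\le N$. At time $\omega$, it satisfies $a_{k-1}+3w\kappa\le U\le a_k$. Each stroke is preceded by a stroke-free interval of length at least $\frac12$. By holding and advancing, the agent is within $2w\kappa$ of its current station when the stroke begins.

An upward stroke moves it back by less than $a_*/2$, so it returns to the same station. A downward stroke releases it toward the next station. There are exactly $K$ downward strokes. Hence

$$|U(s)-a_{k+K}|\le2w\kappa\quad\text{for all }s\ge K(K+1)+1 .$$

By (10), all these agents eventually stay within $2\delta$ of $h(X_i(0))$. The other non-frozen agents have weight $O(\delta)$ and error at most $3$. The frozen agents contribute $O(\theta^2)$, as in Proposition 1. Thus $\mathrm d_t(h)=O(\delta)$ for all $t\ge C\sqrt n$, with $C=K(K+1)+2$. ∎

The two propositions give matching statements.

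**Theorem 3.** *For every $\delta>0$, there are $\theta,C>0$ such that the following statements hold whenever $0<\phi\le\theta$ and $0<\epsilon\le\theta\phi$.*

*(i) Only profiles close to $\mathcal H$ occur:*

$$\lim_{n\to\infty}\mathbb P\Big(\sup_{t\ge1}\,\inf_{h\in\mathcal H}\mathrm d_t(h)\le\delta\Big)=1 .$$

*(ii) Every $h\in\mathcal H$ occurs as an approximate long-run profile:*

$$\liminf_{n\to\infty}\mathbb P\Big(\sup_{t\ge C\sqrt n}\mathrm d_t(h)\le\delta\Big)>0 .$$

*Proof.* Part (i) follows from Proposition 1, and part (ii) is Proposition 2. ∎

**Remark 1.** Theorem 3 does not assume that the digraph structure stabilizes. Part (i) sharpens containment in the leaders' hull, which here is almost the whole opinion interval. Part (ii) shows that, at this resolution, no description valid with probability tending to one can exclude a member of $\mathcal H$.

**Remark 2.** The probabilities in Theorems 2 and 3(ii) depend on the parameters and may be very small. The point is that they do not vanish as $n$ grows. The parameter ranges do not contain the two examples simulated in [1].

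## V. Consequence for the Social Norm

The initial distribution is symmetric, so the continuum approximation keeps the norm at the center for all time. The finite model behaves differently, however large $n$ is.

**Corollary 1.** *For every $\delta>0$, there is $\theta>0$ such that the following holds for $0<\phi\le\theta$ and $0<\epsilon\le\theta\phi$. With probability tending to one, $|y_{\rm avg}(t)|\le(1+\delta)\phi^2/4$ for all $t$. Moreover, for every $z\in[-1,1]$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\limsup_{t\to\infty}\big|4y_{\rm avg}(t)/\phi^2-z\big|\le\delta\Big)>0 .$$

*Proof.* Uniformly over $h\in\mathcal H$,

$$\Big|\frac{4\bar x(t)}{\phi^2}-\int_{-1}^1h(X)\,dX\Big|\le\mathrm d_t(h)+o(1).$$

The integral takes exactly the values in $[-1,1]$ as $h$ ranges over $\mathcal H$. Apply Theorem 3 with $\delta/2$, and then use (3). ∎

The value $z=1$ corresponds to the followers on the left gathering at the center, while those on the right gather at $\phi/2$. The value $z=-1$ is its mirror image. Under the same parameters and the same initial distribution, both outcomes retain positive probability as $n\to\infty$.

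## VI. Conclusions and Future Work

We have identified two limits to strengthening the convergence theorem of [1] under uniform initial opinions. In the parameter ranges of Theorems 1 and 2, the settling and stabilization times admit no bound of order $o(\sqrt n)$ that holds with probability tending to one. When $\phi$ and $\epsilon/\phi$ are small, the long-run profile is not determined by the initial distribution. Up to a vanishing error, its possible values are exactly the maps in $\mathcal H$.

We have not proved upper bounds on these times, nor decided whether $T_n$ is finite with probability tending to one. Both questions remain for future work, together with the extension of Theorem 3 to larger $\phi$.
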